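# An Elementary Proof that Branched Optimal Transport in the Plane Has Only Triple Branchings

Claude

*Autonomous unpublished manuscript*

## Abstract

In branched optimal transport (BOT), moving a mass $m$ costs $m^\alpha$ per unit length, so that for $\alpha<1$ routes tend to merge. We give a short proof that in an optimal planar network exactly three edges meet at every branching point away from the terminals. The proof covers all $\alpha\in[0,1)$ and any finite number of sources and sinks. It projects the balance of forces at a branching point onto one suitably chosen edge, and estimates the result with Bernoulli's inequality and the addition formula for the cosine. It needs neither the numerical verification of Lippmann, Fita Sanmartín and Hamprecht nor the Hilbert space embedding and total curvature bound of Cherkashin and Petrov. The same argument applies on two-dimensional Riemannian manifolds.

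## 1 Introduction

In classical optimal transport, two loads gain nothing by traveling together. For pipelines or roads, however, one large connection is usually cheaper than two small ones. Branched optimal transport (BOT), which goes back to Gilbert [4], models this economy of scale by a concave cost; see [1] for the general theory.

To state the problem, fix finitely many *sources* and *sinks* in $\mathbb R^2$, together called *terminals*, with equal total supply and demand. A *network* is a finite directed graph on the terminals and on freely placed additional nodes, the *branching points* (BPs). Each edge $(i,j)\in E$ carries a flow $m_{ij}>0$. The flows must meet all supplies and demands and be conserved at every BP. Writing $x_i$ for the position of node $i$, one minimizes

$$
\mathcal C=\sum_{(i,j)\in E} m_{ij}^{\alpha}\,\|x_i-x_j\| \tag{1}
$$

over all networks. We assume $\alpha\in[0,1)$ throughout. For $\alpha=1$ merging brings no gain, and arbitrarily many collinear edges can meet at an optimal BP.

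Lippmann, Fita Sanmartín and Hamprecht [6, Thms. 4.3 and 5.1] showed that optimal BPs away from the terminals have degree three, in the plane and on embedded surfaces, provided that degree four never occurs. They verified this proviso partly analytically and partly by computer, leaving out a thin region of the parameter space. Cherkashin and Petrov [3] proved the planar statement unconditionally, and for a wider class of costs. Using an integral representation due to Schoenberg [7], they turn a BP into a closed polygon in a Hilbert space. They then prove that the exterior angles of a closed polygon sum to at least $2\pi$, analyze the case of equality, and exclude it by the linear independence of exponential functions.

Our contribution is a simpler proof of this theorem, which stays in the plane and treats all degrees at once. We single out one edge of the BP and collect the remaining edges into two bundles, outgoing and incoming. Each bundle obeys the same inequality against the chosen edge as a single edge would, and does so strictly if it has more than one member. The balance of forces leaves no room for strict inequality, so each bundle has at most one edge. The proof uses no result from the BOT literature.

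## 2 Local geometry of BOT solutions

BPs at the same position (*coupled* BPs in [6]) are identified to one node, and the edges of length zero between them are dropped. This does not change the cost. Parallel edges may be allowed, since an edge can be subdivided for free.

**Definition 2.1.** A network is *globally optimal* if it minimizes (1). The *degree* of a BP is its number of edges after the above identification. A node of degree two merely passes its flow on and is not counted as a BP.

Consider a BP at a position $x$ away from the terminals, with edges $1,\dots,n$. Let $e_i$ be the unit vector pointing from $x$ along edge $i$. Let $m_i\neq0$ be the *signed* flow of this edge, positive if outgoing and negative if incoming, so that $\sum_i m_i=0$. We call $v_i=|m_i|^\alpha e_i$ the *force* of edge $i$, and we use the convention $0^\alpha=0$ also for $\alpha=0$.

Choose a set $I$ of these edges and a unit vector $\xi$. Reattach the edges in $I$ to a new node at $x+t\xi$, and join this node to $x$ by an edge carrying their net flow, unless that flow is zero. For small $t>0$ the cost changes by

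$$
t\,\Big(\Big|\sum_{i\in I}m_i\Big|^\alpha-\Big\langle\sum_{i\in I}v_i,\ \xi\Big\rangle\Big)+o(t). \tag{2}
$$

In an optimal network this is nonnegative for every $\xi$, so $\|\sum_{i\in I}v_i\|\le|\sum_{i\in I}m_i|^\alpha$. We use this only for the set of all edges and for pairs. Squaring the inequality for pairs and setting

$$
g(s,t):=\tfrac12\big(|s+t|^{2\alpha}-|s|^{2\alpha}-|t|^{2\alpha}\big),
$$

we obtain the following standard conditions (cf. [4], [8, Thm. 1] and [2, Sect. 3]).

**Lemma 2.1.** *At a BP of a globally optimal network, away from the terminals,*

$$
v_1+\dots+v_n=0, \tag{3}
$$

$$
\langle v_i,v_j\rangle\le g(m_i,m_j)\qquad\text{for all } i\ne j. \tag{4}
$$

If $s$ and $t$ have opposite signs, then $|s+t|<\max(|s|,|t|)$ and hence $g(s,t)<0$. Thus *an incoming and an outgoing edge always enclose an angle greater than $\pi/2$.*

## 3 Non-optimality of higher-degree branchings

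We show that (3) and (4) imply $n\le3$.

The case $\alpha\le1/2$ is a known angle count (cf. [6, App. E] and [2, Prop. 1]). Here $m\mapsto m^{2\alpha}$ is subadditive, so $g(m_i,m_j)\le0$ also for flows of equal sign. Each of the $n$ angles between cyclically consecutive edges is therefore at least $\pi/2$. At least one of them lies between an incoming and an outgoing edge and is strictly larger. As the angles sum to $2\pi$, we get $n\le3$.

From now on let $1/2<\alpha<1$. We need three properties of $g$, each a short computation (see App. A).

**Lemma 3.1.** *For $a,b,c>0$:*

**(a)** $g(a,b)\le\alpha\,ab\,(a+b)^{2\alpha-2}$.

**(b)** $g(a,b+c)-g(a,b)\ge\alpha(2\alpha-1)\,ac\,(a+b+c)^{2\alpha-2}$.

**(c)** *The function $t\mapsto g(a,-t)/t^\alpha$ is nondecreasing on $[a,\infty)$.*

### 3.1 Choice of a reference edge

All outgoing directions lie in an open half-plane, because they have negative inner product with any fixed incoming direction. The same holds with the roles exchanged. The edges thus form two fans, each of opening angle less than $\pi$. Each fan has a first and a last edge, possibly equal, which we call *outermost*.

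Among the at most four outermost edges, choose one with the smallest absolute flow. Conditions (3) and (4) are preserved when all flows are multiplied by the same nonzero number. We may therefore assume that the chosen edge is outgoing, and that the total outflow and the total inflow both equal $1$. Number the outgoing edges $1,\dots,k$ in angular order, starting with the chosen one. The incoming edges are $k+1,\dots,n$.

### 3.2 Bundling of the outgoing edges

The main step is that (4) remains true when the rest of a fan is replaced by its total force and total flow. This inequality was suggested by the embedding in [3], where $g$ is the inner product of two consecutive chords.

**Lemma 3.2.** *Let $v_1,\dots,v_k$ be forces with positive flows that satisfy (4), lie in an open half-plane and are listed in angular order. Then*

$$
\langle v_1,\ v_2+\dots+v_k\rangle\le g(m_1,\ m_2+\dots+m_k),
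$$

*with strict inequality if $k\ge3$.*

*Proof.* We use induction on $k$. For $k=1$ both sides vanish, and $k=2$ is (4). For $k\ge3$ put

$$
a=m_1,\qquad b=m_2,\qquad c=m_3+\dots+m_k,\qquad z=v_3+\dots+v_k .
$$

Since $\langle v_1,v_2\rangle\le g(a,b)$, Lem. 3.1(b) reduces the claim to

$$
\langle v_1,z\rangle<\alpha(2\alpha-1)\,ac\,(a+b+c)^{2\alpha-2}. \tag{5}
$$

We may assume $\langle v_1,z\rangle>0$. Let $\gamma=\angle(v_1,v_2)$ and $\delta=\angle(v_2,z)$. The direction of $z$ lies between those of $v_3$ and $v_k$, so $\delta\ge\angle(v_2,v_3)$ and $\gamma+\delta=\angle(v_1,z)<\pi/2$. The addition formula for the cosine gives

$$
\langle v_1,z\rangle=\frac{\langle v_1,v_2\rangle\,\langle v_2,z\rangle}{b^{2\alpha}}\,\big(1-\tan\gamma\tan\delta\big), \tag{6}
$$

and all factors are positive.

By (4) and the induction hypothesis, the inner products on the right are at most $g(a,b)$ and $g(b,c)$, which we bound by Lem. 3.1(a). For the last factor, (4) and Lem. 3.1(a) show that for $i\ne j$

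$$
\cos\angle(v_i,v_j)\le\alpha\Big(\frac{m_im_j}{(m_i+m_j)^2}\Big)^{1-\alpha}\le\alpha .
$$

Hence $\cos\gamma\le\alpha$ and $\cos\delta\le\alpha$, so $\tan\gamma\tan\delta\ge\alpha^{-2}-1>\alpha^{-1}-1$. Inserting these bounds into (6) yields

$$
\langle v_1,z\rangle<\alpha^2\,ac\,\Big(\frac{(a+b)(b+c)}{b}\Big)^{2\alpha-2}\Big(2-\frac1\alpha\Big).
$$

This implies (5), because $(a+b)(b+c)/b>a+b+c$ and $2\alpha-2<0$. ∎

### 3.3 Bundling of the incoming edges

For the other fan, the corresponding inequality follows from the choice of edge $1$. A similar use of monotonicity to replace several edges by one appears in [2, proof of Thm. 4].

**Lemma 3.3.** *With the numbering and normalization of Sect. 3.1,*

$$
\langle v_1,\ v_{k+1}+\dots+v_n\rangle\le g(m_1,-1),
$$

*with strict inequality if $n-k\ge2$.*

*Proof.* An outermost incoming edge $j$ has absolute flow $t\in[m_1,1]$. By (4) and Lem. 3.1(c),

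$$
\langle v_1,e_j\rangle\le g(m_1,-t)/t^\alpha\le g(m_1,-1)<0 .
$$

Every other incoming unit vector is a combination $\lambda e'+\mu e''$ of the two outermost ones with $\lambda,\mu\ge0$, and $\lambda+\mu\ge1$ by the triangle inequality. Thus $\langle v_1,e_j\rangle\le g(m_1,-1)$ for all $j>k$. Multiply by $|m_j|^\alpha$ and sum. The claim follows because $g(m_1,-1)<0$ and

$$
\sum_{j>k}|m_j|^\alpha\ge\sum_{j>k}|m_j|=1,
$$

where the inequality is strict if there are at least two terms. ∎

### 3.4 Balance along the reference edge

Take the inner product of (3) with $v_1$ and apply Lems. 3.2 and 3.3:

$$
\begin{aligned}
0&=\|v_1\|^2+\langle v_1,\ v_2+\dots+v_k\rangle+\langle v_1,\ v_{k+1}+\dots+v_n\rangle\\
&\le m_1^{2\alpha}+g(m_1,1-m_1)+g(m_1,-1)=0 .
\end{aligned}
$$

The last equality is immediate from the definition of $g$. Neither lemma can therefore hold with strict inequality, so $k\le2$ and $n-k\le1$. Together with the case $\alpha\le1/2$, this proves the main result.

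**Theorem 3.4.** *Let $\alpha\in[0,1)$, and consider a BOT problem in the Euclidean plane with any finite number of sources and sinks. In a globally optimal network, every branching point away from the terminals has degree three.*

For $\alpha=0$ one may also require the network to be connected and charge for edges without flow, which gives the Euclidean Steiner tree problem. The move in Sect. 2 then yields $\|e_i+e_j\|\le1$. All angles are thus at least $2\pi/3$, and the conclusion is the same.

## 4 Generalization to Riemannian manifolds

Let $\mathcal M$ be a two-dimensional Riemannian manifold. As in [6], edges are now shortest geodesics, and the geodesic distance $d$ replaces the Euclidean distance in (1). At a BP $x$, let $e_i\in T_x\mathcal M$ be the initial unit tangent of the edge leading to the neighbor $x_i$.

Choose a point $y_i\ne x$ on this edge, close to $x$. By the Gauss lemma, $d(\cdot,y_i)$ is smooth near $x$ with gradient $-e_i$ at $x$ [5, Ch. 6]. For a unit vector $\xi\in T_x\mathcal M$ and $x(t)=\exp_x(t\xi)$, we therefore have $d(x,x(t))\le t$ and

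$$
d(x(t),x_i)\le d(x(t),y_i)+d(y_i,x_i)=d(x,x_i)-t\langle e_i,\xi\rangle+o(t).
$$

So (2) is still an upper bound for the change in cost. Consequently (3) and (4) hold in the Euclidean plane $T_x\mathcal M$, and Sect. 3 applies unchanged.

The same estimate gives the angle conditions in [6, Thm. 5.1]. These concern *relatively optimal* networks, whose BP positions are optimal for a fixed graph with fixed flows. Take a BP with three neighbors in that graph, and move only this BP.

- If it coincides with none of its neighbors, we obtain (3). Hence $\langle v_i,v_j\rangle=g(m_i,m_j)$ for all three pairs, which prescribes the Y-branching angles.
- If it coincides with exactly one neighbor, we obtain (4) for the other two edges, which is the V- or L-branching condition.

These conditions are the same on $\mathcal M$ as in the plane.

**Theorem 4.1.** *Let $\alpha\in[0,1)$, and consider a BOT problem on a two-dimensional Riemannian manifold. Relatively optimal networks satisfy the Euclidean angle conditions for Y-, V- and L-branching. In a globally optimal network, every branching point away from the terminals has degree three.*

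## 5 Relation to higher-dimensional BOT

Lemma 2.1 holds in $\mathbb R^d$ for every $d$. The idea of expanding the balance of forces into inner products and bounding these by (4) appears in Volz et al. [8]. Cherkashin [2] developed it into a proof that all branchings are triple for $\alpha<1/2$ in any dimension, and gave optimal branchings of degree $d+1$ for $\alpha\ge1/2$. For these exponents a proof must therefore use planarity. Ours does so through the angular order of the edges, in particular through the identity $\angle(v_1,z)=\gamma+\delta$ behind (6).

## 6 Conclusions

We have derived the degree-three property of optimal BOT networks, in the plane and on surfaces, from a single component of the balance of forces. The central observation is that the optimality condition for a pair of edges survives the bundling of a fan, and becomes strict in the process. The proof is tailored to the power costs $m^\alpha$ of BOT and does not recover the more general costs treated in [3].

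## Appendix A: Properties of the function $g$ (Proof of Lem. 3.1)

**(a)** By homogeneity, assume $a+b=1$. Bernoulli's inequality for the negative exponent $2\alpha-2$ gives

$$
a^{2\alpha}=a^2(1-b)^{2\alpha-2}\ge a^2\big(1+(2-2\alpha)b\big).
$$

Adding the same inequality with $a$ and $b$ exchanged, we get $a^{2\alpha}+b^{2\alpha}\ge a^2+b^2+(2-2\alpha)ab=1-2\alpha ab$. This says $g(a,b)\le\alpha ab$.

**(b)** The left-hand side equals

$$
\alpha(2\alpha-1)\int_0^a\!\!\int_0^c(b+s+t)^{2\alpha-2}\,dt\,ds,
$$

and the integrand is at least $(a+b+c)^{2\alpha-2}$.

**(c)** At $t=a+c$ with $c>0$, the derivative equals $\alpha\,t^{-\alpha-1}\big(a\,c^{2\alpha-1}-g(a,c)\big)$. It is nonnegative by (a), since $(a+c)^{2\alpha-2}\le c^{2\alpha-2}$. (This monotonicity also appears in [6, Lem. D.1].) ∎
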